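# Identifying Hyperbolic Discounting in Dynamic Discrete Choice Models Can Require Exponentially Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many final periods of data are needed, in the worst case, to identify the two discount parameters of a sophisticated quasi-hyperbolic agent. The model is a finite horizon binary logit model with $J$ states and time-invariant primitives. We construct models in which choice probabilities reveal relative continuation values and change in every period, yet point identification takes exactly $2^m+m+2$ periods, where $m=\lfloor (J-2)/4\rfloor$. In contrast, if one action is terminating and the transitions satisfy a rank condition, then $J+3$ periods always exhaust the identifying information, and this number is sharp. Without that rank condition, an exponential lower bound holds even when utility is fully known, and deciding identification is PSPACE-hard. The examples are specially constructed, so they limit what can be guaranteed and do not describe typical models.

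## 1 Introduction

In a dynamic discrete choice (DDC) model with a deadline, behavior changes over time even when payoffs do not. This variation is informative about time preferences. A researcher who wants to use it to measure present bias needs to know how long the panel must be.

Tsubota (2026) gives an answer for sophisticated quasi-hyperbolic agents. His theorem identifies the present bias factor $\beta$ and the standard discount factor $\delta$ from $3J-1$ periods, where $J$ is the number of states. It requires equalities among utilities, a rank condition on transitions, and a second rank condition on the path of conditional choice probabilities (CCPs). He compares it with the result of Wang, Weiergraeber and Xiao (2022), who need only three periods but assume a terminating action and their own rank condition on CCPs. He concludes that there is a trade-off between terminating actions and the length of the data.

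Both results are sufficient conditions, so they do not show that the trade-off is real. They are also silent when the condition on CCPs fails. In particular, if $3J-1$ periods do not identify $(\beta,\delta)$, can further periods help, and how many might be needed?

This paper shows that the trade-off is real and that, in the worst case, it is at least exponential. We consider binary choice and count the final periods needed for the identified set to reach its limit. Suppose first that the difference of the two transition matrices has rank $J-1$.

- If $\beta$ is known, three periods always suffice (Proposition 1).
- If $\beta$ is unknown, more than $2^{\lfloor (J-2)/4\rfloor}$ periods can be necessary (Theorem 1). This holds for every true $\beta,\delta\in(0,1)$, in models that satisfy Tsubota's Assumptions 1–4.
- If $\beta$ is unknown but one action is terminating, the worst case is exactly $J+3$ periods (Theorem 2). No condition on the CCPs is needed.

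Theorem 3 drops the rank condition and gives an exponential lower bound when $\beta$ and $\delta$ are the only unknowns. It also shows that deciding identification from the primitives is PSPACE-hard.

The lower bounds rest on the disagreement between selves. A small change in the incentives of one self can greatly change the value of a state to earlier selves. Backward induction can therefore amplify signals, and we use this to make it run a binary counter. Different discount parameters produce identical CCPs until the counter overflows.

This paper belongs to the literature on identification of discounting in DDC models (Magnac and Thesmar, 2002; Abbring and Daljord, 2020). The model comes from Fang and Wang (2015). Abbring, Daljord and Iskhakov (2025) bound the cardinality of the identified set under exclusion restrictions. Heidhues and Strack (2021) prove non-identification in stopping problems with an unknown payoff distribution, whereas the shock distribution here is known. For exponential discounting, Liu and Lin (2026) characterize the identified set from a finite window by a recurrence of order at most $J-1$. We know of no earlier superlinear lower bound on the number of periods in this model.

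Several tools are borrowed. Recovering continuation values by the inversion of Hotz and Miller (1993) and substituting them into the value recursion follows An, Hu and Xiao (2021) and Tsubota (2026). Simulating Boolean circuits by sigmoidal units is classical, and Balaji et al. (2019) encode computations in ordinary value iteration. Cao and Wang (2026) exhibit a two-cycle of policy iteration under time inconsistency. The additional task here is to make different discount parameters generate exactly the same computation.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Longer proofs are in the Appendix.

## 2 Model

An agent lives for periods $t=1,\dots,\bar T$. She observes a state $x\in\{1,\dots,J\}$ and chooses $i\in\{1,2\}$. Action $i$ has transition matrix $F_i$, with rows $F_i(x)$. Utility $j\ge1$ periods ahead receives weight $\beta\delta^j$, where $(\beta,\delta)\in\Theta=(0,1]\times(0,1)$. We maintain the following assumption, which collects Assumptions 1–3 and the solution concept of Tsubota (2026).

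**Assumption 1.** Action $i$ yields $u_i(x)+\varepsilon_i$. The shocks are i.i.d. type 1 extreme value with mean zero, and the next state depends only on $(x,i)$. Utilities and transitions are time-invariant. The agent is sophisticated, and her continuation value after period $\bar T$ is zero.

Let $V_t$ be the long-run value function. The CCPs $P_{t,i}$ are logit in $W_{t,i}=u_i+\beta\delta F_iV_{t+1}$, and

$$V_t(x)=\log\sum_i e^{W_{t,i}(x)}+(1-\beta)\delta\sum_iP_{t,i}(x)F_i(x)V_{t+1}.\tag{1}$$

We index periods backward by $n=\bar T-t$ and write

$$a=\beta\delta,\quad b=(1-\beta)\delta,\quad v=u_1-u_2,\quad G=F_1-F_2,\quad z_n=aV_{t+1},\quad h_n=Gz_n.$$

Let $s(d)=\log(1+e^d)$ and let $\sigma=s'$ be the logistic function. The probability of action 1 is $p_n=\sigma(v+h_n)$, where functions act state by state. Define

$$S_v(h)=s(v+h)-s(v),\qquad K_v(h)=h\sigma(v+h)-S_v(h)=\int_0^h y\,\sigma'(v+y)\,dy.$$

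Multiplying (1) by $a$ gives $z_0=0$, $z_1=a(u_2+s(v))$, and

$$z_{n+1}=z_1+\delta\ell_n+bk_n,\qquad \ell_n=F_2z_n+S_v(h_n),\qquad k_n=K_v(h_n).\tag{2}$$

The sequence $p_0,p_1,\dots$ does not depend on $\bar T$, so we let $\bar T$ be as large as needed.

The researcher knows $F_1,F_2$ and the CCPs $p_0,\dots,p_{T-1}$ of the final $T$ periods. The identified set $\Theta_T$ consists of all $(\beta',\delta')\in\Theta$ that generate these CCPs with some time-invariant utility $u'$. Primes always refer to such a candidate. The required number of periods is

$$T^*=\min\Big\{T:\ \Theta_T=\bigcap_{T'}\Theta_{T'}\Big\}.$$

The next assumption says that log odds reveal $z_n$ up to an additive constant.

**Assumption 2.** The matrix $G$ has rank $J-1$.

Tsubota's Assumption 4 is equivalent to the following condition.

**Condition E.** The rows $F_i(x)-F_j(x')$ for which $u_i(x)=u_j(x')$ span a space of dimension $J-1$.

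We base the inversion on Assumption 2 because a ratio of CCPs across two different states also involves their inclusive values. We verify Condition E separately in both exponential examples.

## 3 Identification

We first compute the identified set. Write $y\equiv y'$ when $y-y'$ is a constant vector.

**Lemma 1.** *Under Assumption 2, $(\beta',\delta')\in\Theta_T$ if and only if*

$$(\delta'-\delta)\ell_n+(b'-b)k_n\equiv0\qquad\text{for }1\le n\le T-2.\tag{3}$$

*In that case one can take $u_i'=u_i+(1/a'-1/a)z_1$.*

*Proof.* Equal CCPs imply $v'=v$ and $z_n'\equiv z_n$ for $n\le T-1$. Hence $\ell'_n\equiv\ell_n$ and $k'_n=k_n$. Subtracting the two versions of (2) gives (3). Conversely, the stated $u'$ has $v'=v$ and $z_1'=z_1$. Then (2) and (3) give $z_n'\equiv z_n$ for $n\le T-1$ by induction. ∎

Two benchmarks put the main results in context.

**Proposition 1.**

*(a) Suppose $\beta$ is known. Under Assumption 2, the identified set for $\delta$ does not shrink after three periods. If instead utility is known, it does not shrink after $J$ periods.*

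*(b) For each $J$ there is a finite $T(J)$ with the following property. Any two $J$-state models with the same transitions and the same CCPs in the final $T(J)$ periods have the same CCPs in all periods.*

By part (b), a bound on $T^*$ that depends only on $J$ exists. Our main theorem shows that every such bound is at least exponential.

**Theorem 1.** *Let $\beta,\delta,\epsilon\in(0,1)$, $J\ge6$, and $m=\lfloor (J-2)/4\rfloor$. There are $\nu\in(0,\epsilon)$ and a $J$-state model with true parameters $(\beta,\delta)$ such that:*

*(a) Assumption 2 and Condition E hold, and every transition probability is within $\epsilon/J$ of $1/J$.*

*(b) $p_{n}\ne p_{n-1}$ for $1\le n\le 2^m+m$.*

*(c) For $3\le T\le 2^m+m+1$,*

$$\Theta_T=\{(\beta',\delta')\in\Theta:\ (1+\nu-\beta')\delta'=(1+\nu-\beta)\delta\}.$$

*(d) For $T\ge 2^m+m+2$, $\Theta_T=\{(\beta,\delta)\}$.*

*These sets are unchanged if the researcher knows the utilities in every state except one designated state.*

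With 42 states the example needs 1,036 periods, whereas $3J-1=125$. With 82 states it needs more than a million. The remaining ambiguity is large until then. For $(\beta,\delta)=(0.7,0.9)$ and small $\nu$, the curve in (c) runs from about $(0,0.27)$ to about $(0.73,1)$. Even the product $\beta\delta$ is not identified.

We next turn to the other side of the trade-off. Action 2 is *terminating* if state $J$ is absorbing under both actions and action 2 leads there from every state with probability one.

**Theorem 2.** *If action 2 is terminating and Assumption 2 holds, then $T^*\le J+3$. For every $J\ge2$ and $\beta,\delta\in(0,1)$, some such model is point identified from $J+3$ periods but not from $J+2$.*

A terminating action makes the recursion monotone for as long as identification fails, and it confines each log odds to at most three values. This already gives a linear bound. The exact constant comes from a counting argument.

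One might attribute Theorem 1 to the one state whose utility is unknown. The next result imposes the usual normalization $u_2=0$ and lets the researcher know $u_1$ as well. It does not impose Assumption 2.

**Theorem 3.** *Let $\theta=(\beta,\delta)$ and $\theta'=(\beta',\delta')$ be distinct points of $(0,1)^2$ with $\beta\delta^2=\beta'\delta'^2$, for example $(0.64,0.9)$ and $(0.81,0.8)$. Consider models with known utility, $u_2=0$, strictly positive transitions, Condition E, and true parameter $\theta$.*

*(a) For every $J\ge89$ there is such a model in which $\theta$ is point identified from finitely many periods, but $\theta$ and $\theta'$ generate the same CCPs in the final $2^{\lfloor (J-13)/76\rfloor}$ periods.*

*(b) Fix rational $\theta$ and $\theta'$. Deciding whether $\theta$ is point identified from finitely many periods is PSPACE-hard. The input is a model with rational transitions and utilities that are rational multiples of $\log2$.*

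**Remark 1.** By Lemma 1, under Assumption 2 three periods suffice whenever $\ell_1$, $k_1$ and the constant vector are linearly independent. Long delays therefore require exact degeneracies. Theorem 1 shows what the rank condition on CCPs in Tsubota's Assumption 5(b) contributes. It cannot be replaced by the requirement that CCPs vary over time. If it is replaced by the requirement that some finite panel identifies the model, then $3J-1$ must be replaced by an at least exponential function of $J$.

**Remark 2.** The lower bounds measure how far from the deadline the decisive period can lie. They do not say that a short window placed at that period is uninformative. If $\bar T\le2^m+m+1$ in Theorem 1, however, no such window exists. Complete life histories then have the same distribution along the whole curve, given the initial distribution of states.

## 4 Conclusion

In binary logit models where log odds reveal relative continuation values, the worst-case number of periods is at most three when present bias is known. When it is unknown, the number is exactly $J+3$ with a terminating action and at least exponential in $J$ without one. We have not obtained an explicit general upper bound, since Proposition 1(b) gives only finiteness. The worst case with a terminating action and more than two alternatives also remains open.

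## Appendix. Proofs

A *functional* is a row vector $\lambda$ whose entries sum to zero. We write $\lambda_n=\lambda z_n$ for its value at step $n$. The uniform probability row is $\mu$. Auxiliary symbols are local to each proof.

### Proof of Proposition 1

(a) With $\beta'=\beta$, condition (3) reads $(\delta'-\delta)(z_{n+1}-z_1)\equiv0$. If $z_2\not\equiv z_1$, three periods identify $\delta$. Otherwise (2) gives $z_n\equiv z_1$ for all $n\ge1$, and no period is informative.

Now let utility be known and put $L=u_2+s(v)$. If $GF_2^jL=0$ for all $j\ge0$, then $h_n=0$ for every $n$ and every $\delta$. Otherwise let $j$ be the first exception. The Cayley–Hamilton theorem, applied to vectors modulo constants, gives $j\le J-2$. By (2), $h_n=0$ for $n\le j$ and $h_{j+1}=\beta\delta^{j+1}GF_2^jL$. This identifies $\delta$ from at most $J$ periods.

(b) The argument is an analytic version of finite observability for polynomial systems (Sontag and Rouchaleau, 1976). We use the theorem of van den Dries and Miller (1994) that the structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition. In particular, every definable set is a finite union of definable connected analytic manifolds.

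By (2), $f_n=\|p_n-p_n'\|^2$ is a definable analytic function of $(F_1,F_2,u,u',\beta,\delta,\beta',\delta')$ on a Euclidean space. We claim that on any definable set, finitely many of the $f_n$ have the same common zeros as all of them.

Use induction on dimension, the case of finite sets being clear. On each manifold in the decomposition, either all $f_n$ vanish identically, or some $f_n$ has a definable zero set of smaller dimension. In the second case apply the induction hypothesis to that zero set. The claim for the whole space proves (b). ∎

### Proof of Theorem 1

We use three large constants, chosen in the order $\tau$, $M$, $R$.

**Step 1: Constants.** Let $c=K_0(1)=K_0(-1)>0$. The function $K_{-M}$ is strictly increasing on $(0,\infty)$. As $M\to\infty$, locally uniformly in $y$,

$$K_{-M}(M-\log M+y)\to e^y,\qquad S_{-M}(M-\log M+y)\to0.$$

For large $M$ there is thus a unique $\eta>0$ with $K_{-M}(\eta)=c$, and $\eta=M-\log M+\log c+o(1)$. For $j=0,1,2$ set

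$$\kappa_j=K_{-M}(\eta+j\tau)-c,\qquad s_j=S_{-M}(\eta+j\tau),\qquad \kappa=\kappa_2-2\kappa_1.$$

Then $\kappa_0=0$, $\kappa_1\to c(e^\tau-1)$, $\kappa\to c(e^\tau-1)^2$, and $s_j\to0$. Define

$$\nu=\frac{s_2-2s_1+s_0}{\kappa},\qquad \omega=b+\delta\nu,\qquad e_j=\nu\kappa_j-s_j.$$

Strict convexity of $s$ gives $\nu>0$, and $\nu\to0$. We take $M$ so large that $\nu<\epsilon$, $\nu c<\log\cosh(1/2)$, and $|e_j|\le1$. The definition of $\nu$ makes $e_j$ affine in $j$:

$$e_j=e_0+j(e_1-e_0),\qquad j=0,1,2.\tag{4}$$

**Step 2: Two kinds of states.** There is a reference state $o$ and a prize state $*$. Let $[x]$ be the functional $z\mapsto z(x)-z(o)$, and let $\iota=[*]/R$. Each state is either a *gate* or a *blank* and has an input functional $\lambda$. Its primitives are as follows.

| Kind | $v(x)$ | $G(x)$ | $F_2(x)$ | Admissible $\lambda_n$ |
|---|---|---|---|---|
| Gate | $-M$ | $\eta\iota+\tau\lambda$ | $\mu+e_0\iota+(e_1-e_0)\lambda$ | $0,1,2$ |
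| Blank | $0$ | $2\lambda-\iota$ | $\mu-S_0(-1)\iota-\lambda$ | $0,1$ |

Both $o$ and $*$ are blanks. Set $u_2(x)=-s(v(x))+(R/a)\mathbf 1\{x=*\}$. Then $z_1$ equals $R$ at $*$ and zero elsewhere.

Suppose $\iota_n=1$ and the input of $x$ is admissible at $n$. Then $k_n(x)=c+\kappa_{\lambda_n}$ at a gate, and $k_n(x)=c$ at a blank. In both cases

$$\ell_n(x)-\nu k_n(x)=\mu z_n-\nu c.\tag{5}$$

For gates this follows from (4). For blanks it follows from $S_0(1)-S_0(-1)=1$.

If $\iota_n=1$ and all inputs are admissible at $n$, then (2) and (5) give $z_{n+1}\equiv z_1+\omega k_n$. Hence

$$[x]_{n+1}=\omega\kappa_{\lambda_n}\ \text{ at gates},\qquad [x]_{n+1}=[x]_1\ \text{ at blanks}.\tag{6}$$

In particular, $\iota_{n+1}=1$.

**Step 3: Inputs.** For $j=1,\dots,m$, create gates $A_j,B_j,C_j$ and a blank $O_j$. Define the functionals

$$Y_1=\iota,\qquad Y_{j+1}=\frac{[C_j]-[A_j]-[B_j]}{\omega\kappa},\qquad X_j=\frac{[A_j]+[B_j]}{\omega\kappa_1}-2Y_{j+1}.$$

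The $X_j$ will be the digits of the counter and the $Y_j$ its carries. Assign the following inputs.

| State | $A_j$ | $B_j$ | $C_j$ | $O_j$ | $*$ | $o$ |
|---|---|---|---|---|---|---|
| Input | $X_j$ | $Y_j$ | $X_j+Y_j+[O_j]/R$ | $[A_j]/(\omega\kappa_1)$ | $Y_{m+1}/2$ | $0$ |

This uses $4m+2$ states. Any remaining state $x$ is a blank with input $[x]/R$.

All rows of $F_1$ and $F_2$ sum to one. For $\tau\ge1$, each entry of $F_i(x)-\mu$ is bounded in absolute value by an absolute constant times

$$\frac{\tau}{b\kappa_1}+\frac{\tau}{b\kappa}+\frac{\eta+\tau}{R}.$$

By Step 1, taking $\tau$, then $M$, then $R$ large makes these entries smaller than $\epsilon/J$. The transitions are therefore valid and satisfy the bound in (a).

**Step 4: The counter.** Consider the Boolean recursion

$$X_{j,n+1}=X_{j,n}\oplus Y_{j,n},\qquad Y_{j+1,n+1}=X_{j,n}Y_{j,n},\qquad Y_{1,n}=1,\tag{7}$$

where $\oplus$ is addition modulo 2. It starts at $n=1$ with all variables other than $Y_1$ equal to zero. The carry $Y_{j+1}$ equals one exactly one step after every second time that $Y_j$ does. By induction on $j$, $Y_{j+1,n}=1$ if and only if $n=2^ji+j$ for some integer $i\ge1$. Thus $Y_{m+1}$ first equals one at $N=2^m+m$.

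We claim that for $1\le n\le N$ the functionals follow (7), and $[x]_n=0$ at every blank other than $*$. This holds at $n=1$. If it holds at some $n<N$, every input is admissible. For $O_j$, the input is zero when $n=1$ and equals $X_{j,n-1}$ afterwards. For bits $X,Y$ we have

$$\kappa_{X+Y}=\kappa_1(X+Y)+\kappa XY,\qquad X\oplus Y=X+Y-2XY.$$

So (6) gives the claim at $n+1$.

Now $h_0(A_1)=0$ and $h_n(A_1)=\eta+\tau X_{1,n}$ for $1\le n\le N$. Since $X_{1,n}$ alternates, (b) follows.

**Step 5: The identified set.** For $1\le n<N$, equation (5) gives $\ell_n\equiv\nu k_n$. The vector $k_1$ is not constant, because $k_1(B_1)=c+\kappa_1$ and $k_1(o)=c$. For $3\le T\le N+1$, condition (3) is therefore equivalent to

$$\nu(\delta'-\delta)+b'-b=0.$$

This is the curve in (c).

On this curve, condition (3) at $n=N$ becomes $(\delta'-\delta)(\ell_N-\nu k_N)\equiv0$. Equation (5) still holds at $o$. At $*$ the input is $1/2$, so $h_N(*)=0$ and

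$$\ell_N(*)-\nu k_N(*)=\mu z_N-\log\cosh(1/2)\ne\mu z_N-\nu c.$$

Hence $\delta'=\delta$ and then $\beta'=\beta$, which proves (d). The utility $u'$ of Lemma 1 differs from $u$ only at $*$, which proves the last sentence of the theorem.

**Step 6: Ranks.** Suppose $Gz=0$. The row of $o$ gives $\iota z=0$, so every input vanishes at $z$. The inputs of $A_j$, $B_j$ and $*$ give $X_jz=0$ and $Y_jz=0$ for all $j$. Those of $C_j$ and $O_j$ then give $[O_j]z=[A_j]z=0$. The definitions of $X_j$ and $Y_{j+1}$ give $[B_j]z=[C_j]z=0$. Each remaining state has $[x]z=0$ by its own input. Thus $z$ is constant, and Assumption 2 holds.

Suppose $z$ is annihilated by all rows in Condition E. At blanks $u_1=u_2$, so $G(x)z=0$ there, and in particular $\iota z=0$. All gates have the same pair of utilities, so $G(x)z$ is the same at all gates. At $B_1$ it equals $(\eta+\tau)\iota z=0$. Hence $Gz=0$ and $z$ is constant. This proves Condition E, using only equalities that $u'$ also satisfies. ∎

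### Proof of Theorem 2

Let $r=J-1$, and let $Q\ge0$ be the block of $F_1$ on states $1,\dots,r$. Assumption 2 says that $Q$ is invertible. Since $h_n(J)=0$, we regard $h_n$ as a vector in $\mathbb R^r$. Since $F_2z_n$ is constant, (2) gives

$$h_{n+1}=h_1+Qf(h_n),\qquad f_x(h)=aS_{v(x)}(h)+bh\,\sigma(v(x)+h).\tag{8}$$

For $h\neq0$ define

$$\chi_v(h)=\frac{S_v(h)}{h\sigma(v+h)}=\int_0^1\frac{\sigma(v+yh)}{\sigma(v+h)}\,dy>0.$$

Comparing state $x$ with state $J$, condition (3) becomes

$$(a'-a)S_{v(x)}(h)+(b'-b)h\,\sigma(v(x)+h)=0\qquad\text{at }h=h_n(x).$$

If $h_1=0$, then all $h_n$ vanish and there is nothing to prove. Otherwise a false candidate lies in $\Theta_{N+2}$, with $N\ge1$, if and only if $a'\ne a$ and the number $\chi^*=-(b'-b)/(a'-a)$ satisfies

$$h_n(x)=0\quad\text{or}\quad\chi_{v(x)}(h_n(x))=\chi^*\qquad\text{for all }x\le r,\ n\le N.\tag{9}$$

**Step 1: Solutions of $\chi_v(h)=\chi^*$.** We have $\chi_v>1$ for $h<0$ and $\chi_v<1$ for $h>0$. So all solutions, for all $v$, have the same sign.

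Let $g(h)=h(1-\sigma(v+h))$. Its derivative has the sign of $1-h\sigma(v+h)$. Thus $g$ strictly increases up to a point greater than one and strictly decreases afterwards. The function $\psi(h)=\chi^*h\sigma(v+h)-S_v(h)$ satisfies

$$\psi(0)=0,\qquad \psi'(h)=\sigma(v+h)\,\big(\chi^*-1+\chi^*g(h)\big).$$

By Rolle's theorem, there is at most one negative solution, and there are at most two positive solutions.

If there are two solutions $h^-<h^+$, then $\psi'$ has signs $-,+,-$ on $(0,\infty)$. Hence

$$[h^-,h^+]=\{h>0:\chi_v(h)\le\chi^*\}.$$

For $h>0$, $\chi_v(h)$ increases in $v$, because the logarithmic derivative of its integrand is $\sigma(v+h)-\sigma(v+yh)\ge0$. The intervals $[h^-,h^+]$ for different values of $v$ are therefore nested.

**Step 2: If (9) holds and $h_N\ne h_{N-1}$, then $N\le r+1$.** Say that $x$ *moves* at $n$ if $h_n(x)\ne h_{n-1}(x)$, and that $x$ *reads* $y$ if $Q_{xy}>0$. By (8) and (9), for $1\le n\le N$,

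$$h_{n+1}-h_n=(a+b/\chi^*)\,Q\,\big(S_v(h_n)-S_v(h_{n-1})\big).\tag{10}$$

The nonzero entries of $h_1$ share a sign, and $S_v$ is strictly increasing. So $h_0,\dots,h_{N+1}$ is monotone. Moreover, $x$ moves at $n+1$ exactly when it reads a state that moves at $n$. It follows that some state moves at each of $1,\dots,N$. By Step 1, each state moves at most twice in this range. If $x$ moves twice, it goes first to $h_x^-$ and then to $h_x^+$.

Form a multigraph on the vertices $1,\dots,N$. A state that moves twice is an edge joining its two dates. A state that moves once is a loop at its date. There are at most $r$ edges, counting loops, and every vertex meets one.

We claim that a component not containing $N$ cannot be a tree. Suppose it is. Take an edge $y$ in it, with dates $n_1<n_2<N$. Since $Q$ is invertible, some $x$ reads $y$. This $x$ moves at $n_1+1$ and $n_2+1$, and hence at no other date up to $N$. In particular, $h_1(x)=0$.

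Let $y'$ be any state that $x$ reads and that moves before $N$. Its moves before $N$ lie in $\{n_1,n_2\}$, so it belongs to this component. It therefore does not move at $N$. A tree has no loops or parallel edges, so $y'=y$. Equation (8) now gives

$$h_x^\pm=Q_{xy}f_y(h_y^\pm)<h_y^\pm,$$

because $f_y(h)<\delta h$ for $h>0$. Both endpoints are smaller, which contradicts nestedness and proves the claim.

So every component, except possibly the one containing $N$, has at least as many edges as vertices. Thus $r\ge N-1$.

**Step 3: Upper bound.** If a false candidate lies in $\Theta_{J+3}$, then (9) holds with $N=r+2$. Step 2 gives $h_{r+2}=h_{r+1}$. By (8), the sequence is constant from then on. Hence (9) holds for every $N$, and the candidate is never rejected.

**Step 4: Sharpness.** The derivative of $\chi_v$ at $h>0$ has the sign of

$$K_v(h)-g(h)S_v(h)=\int_0^h\big(g(y)-g(h)\big)\sigma(v+y)\,dy.$$

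This is negative for $h\le1$. Since $\chi_v<1$ on $(0,\infty)$ and tends to one at both ends, it has a global minimizer $h^*\ge1$.

Put $\eta=(\delta/4)^r$ and $y_x=(\delta/4)^{x-1}$ for $2\le x\le r$. Choose $v(1)\ge0$ with $\sigma(v(1))\ge\chi_0(y_x)$ for all these $x$. The function $\chi_{v(1)}(h+\eta)-\chi_{v(1)}(h)$ is nonpositive at $h^*-\eta$ and nonnegative at $h^*$. So there is $y_1\ge3/4$ with

$$\chi_{v(1)}(y_1)=\chi_{v(1)}(y_1+\eta)=:\chi^*\in[\sigma(v(1)),1).$$

For $x\ge2$ we have $\chi_0(y_x)\le\chi^*$, and $\chi_v(y_x)\to1$ as $v\to\infty$. We can therefore choose $v(x)\ge0$ with $\chi_{v(x)}(y_x)=\chi^*$.

Let the only nonzero entries of $Q$ be

$$Q_{x,x-1}=\frac{y_x}{f_{x-1}(y_{x-1})}\quad(2\le x\le r),\qquad Q_{1r}=\frac{\eta}{f_r(y_r)}.$$

Since $v(x)\ge0$, we have $f_x(h)\ge\delta h/2$ for $h>0$. These entries thus lie in $(0,2/3]$. The remaining probability goes to state $J$. The matrix $Q$ is invertible, so we can choose $u_2$ to make $h_1=(y_1,0,\dots,0)$. Then (8) gives

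$$h_n=(y_1,\dots,y_n,0,\dots,0)\quad(n\le r),\qquad h_{r+1}=(y_1+\eta,y_2,\dots,y_r).$$

Thus (9) holds with $N=r+1$, and $\Theta_{J+2}$ is the curve $b'-b=-\chi^*(a'-a)$. Equation (10) gives $h_{r+2}\ne h_{r+1}$. By Step 2, (9) fails for $N=r+2$, so $\Theta_{J+3}$ is a single point. ∎

### Proof of Theorem 3

**Step 1: Boolean networks.** A *network* has bits $\xi_{1,n},\dots,\xi_{w,n}$, all zero at $n=0$, and a switch $\xi_{0,n}=\mathbf 1\{n\ge3\}$. For $j\ge1$ it evolves by $\xi_{j,n+1}=g_j(\xi_n)$. Each $g_j$ depends on at most two of the coordinates $0,\dots,w$ and satisfies $g_j(0)=0$. Let $N\le\infty$ be the first time that $\xi_{w,n}=1$.

We construct a model with at most $38w+13$ states in which $\theta$ and $\theta'$ generate the same $p_n$ for all $n\le N$. If $N<\infty$, then $N+2$ periods will identify $\theta$.

Add a coordinate $\xi_{-1,n}=\mathbf 1\{n\ge2\}$, so that $\xi_{0,n+1}=\xi_{-1,n}$. For $j,n\ge1$ we can then also write $\xi_{j,n+1}=\tilde g_j(\xi_{n-1})$. Here $\tilde g_j$ depends on at most four coordinates and vanishes at zero.

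Let $\phi(k)=\tanh(k\log2/2)=(2^k-1)/(2^k+1)$, and let $\phi_B(\xi)=\phi(\sum_{j\in B}\xi_j)$. On binary vectors,

$$\sum_{B\subseteq A}(-1)^{|A|-|B|}\phi_B(\xi)=\Delta^{|A|}\phi(0)\prod_{j\in A}\xi_j.$$

The forward differences of orders one to four are $1/3$, $-1/15$, $-1/45$ and $29/765$, and none is zero. Expanding in monomials therefore gives

$$g_j=\sum_Bc_{jB}\phi_B,\qquad \tilde g_j=\sum_B\tilde c_{jB}\phi_B.$$

The coefficients are rational and bounded, and at most $3+15$ nonempty sets $B$ occur for each $j$.

Put $c=\beta\delta^2$. The hypotheses imply $\delta\ne\delta'$, $\beta\ne\beta'$ and $b,b'>0$. Hence there are $q_0,q_1,r_0,r_1$ such that

$$b(q_0+q_1\delta)=1,\qquad r_0\delta+r_1b=1\qquad\text{at both }\theta\text{ and }\theta'.\tag{11}$$

**Step 2: States.** For a small $\rho>0$, let $M=\rho^{-2}\log2$ and $R=\rho^{-4}\log2$. Most states come in pairs $x^\pm$, and $[x]$ now denotes the functional $z\mapsto z(x^+)-z(x^-)$. We use four kinds of states, where $\lambda$ is an input functional and $\iota$ is defined below.

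| Kind | $u_1$ | $F_2$ | $G$ |
|---|---|---|---|
| Source pair | $\pm R$ | $\mu$ | $0$ |
| Delay pair | $0$ | $\mu\pm\lambda/2$ | $0$ |
| Gate pair | $-M$ | $\mu\mp\lambda/2$ | $M\iota\pm\lambda$ |
| Probe (one state) | $0$ | $\mu$ | $\lambda$ |

With $u_2=0$, equation (2) reads $z_{n+1}=\delta F_2z_n+a\,s(v+h_n)+b\,h_n\sigma(v+h_n)$. Using $s(d)-s(-d)=d$, we obtain for any discount parameters

$$[x]_{n+1}=\begin{cases}aR&\text{at a source},\\ \delta\lambda_n&\text{at a delay},\\ bM\tanh(\lambda_n/2)&\text{at a gate, if }\iota_n=1\text{ or }\lambda_n=0.\end{cases}\tag{12}$$

To check the last case, note that when $\iota_n=1$ the log odds at $x^\pm$ are $\pm\lambda_n$. The three terms of the recursion then contribute $-\delta\lambda_n$, $a\lambda_n$, and $b\lambda_n+bM\tanh(\lambda_n/2)$. When $\lambda_n=0$, the two states have equal values.

The model contains the following pairs:

- a source $O$;
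- a delay $D$ with input $\rho[O]$, and a delay $D_0$ with input $\rho[D]$;
- a gate $\Gamma_B$ with input $(\log2)\sum_{j\in B}X_j$, for $B=\{-1\}$ and for each $B$ from Step 1;
- a delay $D_j$ with input $\rho\sum_B\tilde c_{jB}[\Gamma_B]$, for $1\le j\le w$;
- a delay $D_*$ with input $(\log2)X_w$.

The functionals in this list are

$$X_{-1}=\iota=\frac{[D]}{c\rho R},\qquad X_0=\frac{r_0[D_0]}{c\rho^2R}+\frac{3r_1[\Gamma_{\{-1\}}]}{M},$$

$$X_j=\frac{q_0}{M}\sum_Bc_{jB}[\Gamma_B]+\frac{q_1[D_j]}{\rho M}\qquad(1\le j\le w).$$

There are also three probes, with inputs $M\iota$, $(\log2)X_w$ and $\rho[D_*]$. The total is at most $38w+13$ states, and probes with input zero can be added freely. Every entry of $F_i(x)-\mu$ is $O(\rho)$, with a constant that depends only on $\theta$ and $\theta'$. Taking $\rho$ to be a small multiple of $1/J$ makes the transitions strictly positive.

**Step 3: Simulation.** Under both $\theta$ and $\theta'$, we claim that $X_jz_n=\xi_{j,n}$ for all $j$ and $n$. For $j=-1$ this follows from (12) and $a\delta=c$. At $n=0,1$, all these functionals vanish, and so do all gate inputs. From $n=2$ on, $\iota_n=1$. The gate formula in (12) therefore always applies. By induction and (11), for $n\ge1$ and $j\ge1$,

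$$X_0z_{n+1}=(r_0\delta+r_1b)\,\xi_{-1,n}=\xi_{0,n+1},$$

$$X_jz_{n+1}=bq_0\,g_j(\xi_n)+b\delta q_1\,\tilde g_j(\xi_{n-1})=\xi_{j,n+1}.$$

Consequently all log odds agree under $\theta$ and $\theta'$, except possibly at the third probe. There they are zero under both parameters for $n\le N$.

Now let $N<\infty$ and consider any candidate $(\beta'',\delta'')$. Its log odds at the first probe at $n=2$ equal $M\beta''\delta''^2/c$. Its log odds at the third probe at $N+1$ equal $\rho\delta''$ times those at the second probe at $N$. In the data, the latter equal $\log2\neq0$. Matching $N+2$ periods therefore forces $\delta''=\delta$ and $\beta''=\beta$.

**Step 4: Condition E.** We perturb the transitions without changing any CCP. Let

$$\mathcal N=\{z:\ GF_2^kz=0\text{ for all }k\ge0\}.$$

This subspace contains the constants and is invariant under $F_2$. Let $\Pi$ be the orthogonal projection onto its zero-sum vectors. Replace each $F_i$ by $F_i+\epsilon\Pi$, where $\epsilon>0$ is small enough to preserve positivity and $F_2+\epsilon I$ is invertible. Row sums and $G$ are unchanged. By induction in (2), each $z_n$ changes by an element of $\mathcal N$, whatever the discount parameters. So the CCPs are unchanged.

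Suppose $z$ is annihilated by all rows in Condition E for the perturbed model. Since $u_2=0$, the vector $(F_2+\epsilon\Pi)z$ is constant. Also $G(x)z=0$ wherever $u_1(x)=0$, so the first probe gives $\iota z=0$. The two states of a gate have equal utilities, so $G(x^+)z=G(x^-)z$ and its input vanishes at $z$. Hence $Gz=0$.

Since $F_2z\equiv-\epsilon\Pi z\in\mathcal N$, it follows that $z\in\mathcal N$. Then $\Pi z\equiv z$, so $(F_2+\epsilon I)z$ is constant. By invertibility $z$ is constant, which proves Condition E.

**Step 5: Conclusion.** For (a), use the counter (7) with $Y_1=\xi_0$, output $Y_{m+1}$, and $m=\lfloor(J-13)/76\rfloor$. It has $w=2m$ and $N=2^m+m+2$.

For (b), take a deterministic Turing machine with a polynomial space bound, together with an input. Encode its configurations by bit vectors so that the initial configuration is zero and one bit records acceptance. Its step map is computed by a polynomial-size layered circuit of two-input $\oplus$ and AND gates and copies, with one extra input fixed at 1.

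Replace that input by the switch, and feed the output layer back as the configuration input. The result is a network in the sense of Step 1. It stays at zero until the switch turns on and then performs one machine step per pass through the layers. With the acceptance bit as output, $N<\infty$ if and only if the machine accepts. By Step 3, this holds if and only if $\theta$ is point identified from finitely many periods.

For rational $\theta$, $\theta'$ and $\rho$, the factors $\log2$ cancel from all transitions. The projection $\Pi$ is rational and computable in polynomial time, since only $k<J$ is needed to define $\mathcal N$. Among any $J+1$ sufficiently small positive rationals, one is a valid $\epsilon$. The reduction therefore runs in polynomial time. ∎
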